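# How many normal moments determine the value of a 0–1 linear program with a random feasible region?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the optimal value of $\min_{x\in\{0,1\}^n}\{c'x : a_j'x\le b_j,\ j=1,\dots,m\}$ when all data are random and are only known to share their moments up to order $k$ with a given multivariate normal distribution. Let $L=n+\log(m/\eta)$. Once $k$ exceeds a constant multiple of $L$, the distribution function of the optimal value lies, up to an error $\eta$, between those of two normal programs whose objective and constraints are shifted by $O(L/\sqrt k)$ standard deviations. This rate is optimal up to a logarithmic factor. A weaker rate holds for the moments of independent bounded data. For linear programs with bounded continuous variables, penalized constraints and normal moments, an order polylogarithmic in the size suffices, up to a small fraction of the expected largest fluctuation of the Lagrangian.

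*Keywords:* Stochastic integer programming; Moment problems; Distributionally robust optimization.

## 1. Introduction

Let $X\subseteq\{0,1\}^n$ be a nonempty set defined by deterministic constraints, and let
$$V=\min\{c'x : x\in X,\ a_j'x\le b_j,\ j=1,\dots,m\},$$
with $V=\infty$ if the program is infeasible. All of $c$, $a_j$ and $b_j$ may be random. As in Wagner [18], only their moments up to order $k$ are given. We ask how large $k$ must be before all distributions with these moments give nearly the same law of $V$. The difficulty is that $V$ is neither convex, concave nor continuous in the data.

The moments come from a reference model in which the data are an affine function of $z\in\mathbb R^r$. Under the reference distribution $\mu$ the coordinates of $z$ are independent. Each is either standard normal or a *bounded factor*, meaning a centered variable with an arbitrary law on $[-1,1]$. If all are normal, we write $\gamma$ for $\mu$. A distribution $\nu$ on $\mathbb R^r$ is *valid* if $\mathbb E_\nu[q]=\mathbb E_\mu[q]$ for every polynomial $q$ of degree at most $k$. We assume no independence under $\nu$, not even between different rows.

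Every multivariate normal distribution is an injective affine image of some $\gamma$. For $k\ge2$, any distribution with the same moments lives on the same affine subspace. In the normal case, validity therefore means exactly that the data have the prescribed moments, and their covariance is arbitrary.

### 1.1. Literature review

Bertsimas and Popescu [2] bound probabilities from moments by semidefinite programming. Bertsimas, Natarajan and Teo [1] bound the expected value of a 0–1 program with random costs and a fixed feasible region. Wagner [18] makes the feasible region random and gives robust formulations for each $k$. For $k=2$, he compares them numerically with the value $V$ under normal data, and finds that the agreement deteriorates as the programs grow. See [13] for later work on moment ambiguity.

How much $k$ moments reveal has mainly been studied in complexity theory: for one linear inequality in [6], for several in [8], and for constant-depth Boolean circuits in [4]. For normal data and constant error, Klivans, Stavropoulos and Vasilyan [10] show that order $\tilde O(M^3)$ suffices for an intersection of $M$ halfspaces, and $\tilde O(M^5)$ for any function of them. These bounds need no shift, but the event $\{V\le v\}$ involves $(m+1)|X|$ halfspaces. Their general theorem depends polynomially on the dimension. Approximation by low-degree squares underlies the size lower bounds for semidefinite formulations in [14]. Exponential bounds were recently obtained in [11] and, through bounded independence, in [19]. These three papers concern a fixed feasible region.

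Our proofs borrow several ideas. Splitting an event along a formula is the rectangle argument of [9], used in spectral form in [12]. Lemma 3.3 follows the method of Davies [5]. Polynomial approximations of a step are used as in [6]. A second moment argument with contractive weights also appears in [20], for a single polynomial threshold function. Lemma 4.1 is a variant of known heat smoothing estimates; see [15].

### 1.2. Contributions

Our main result, Theorem 3.5, covers every event built from $M$ linear inequalities by unions and intersections, nested to any depth. For normal moments of order $k\ge C\log(10M/\eta)$, its probability is determined up to an error $\eta$ and a shift of $C\log(10M/\eta)/\sqrt k$ standard deviations. Neither the dimension nor the covariance enters. With bounded factors, the order also depends on the largest coefficient of a single factor.

For 0–1 programs with normal moments and $\log(m/\eta)=O(n)$, order $O(n/\varepsilon^2)$ therefore gives a shift of $\varepsilon\sqrt n$ standard deviations. We show that order proportional to $n$ is necessary for small fixed $\varepsilon$. For all larger orders, the rate is optimal up to a logarithmic factor.

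Theorem 4.3 adds bounded continuous variables, again with a random constraint matrix and normal moments. The number of these variables enters only polylogarithmically. The special case of a fixed feasible region, and Lemma 4.2, are close in spirit to [11,14,19], and we claim no priority for them. Our results concern what the moments determine; we give no algorithm for the exact worst case.

*Outline:* Section 2 gives the lower bounds. Section 3 proves the main theorem, and Section 4 treats continuous variables. Throughout, $C$ denotes absolute constants, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the norm of $L^2(\mu)$.

## 2. Lower order moment knowledge

In this section $\mu=\gamma$. By Gallager [7], there is $c_0\in(0,1)$ with the following property. For every large multiple $r$ of 150, some $(r/50)\times r$ matrix over $\mathbb F_2$ has three ones per column, and every set of at most $c_0r$ of its columns is linearly independent.

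Let $\mathcal C\subseteq\{0,1\}^r$ be the row space of this matrix. Then $|\mathcal C|\le2^{r/50}$, and any set of at most $c_0r$ coordinates of a uniform $y\in\mathcal C$ consists of independent fair bits. Each $y_i$ is the parity of three auxiliary bits, which eight linear inequalities express. Hence $\mathcal C$ has a 0–1 linear description with $O(r)$ variables and constraints.

**Lemma 2.1.** *Let $j\ge1$, and let $\varphi:\mathbb R\to[-1,1]$ be orthogonal, under the standard normal law, to all polynomials of degree less than $j$. Choose $y\in\mathcal C$ uniformly. Given $y$, let the $z_i$ be independent, with densities $1+(-1)^{y_i}\varphi$ relative to the standard normal law. The law $\nu$ of $z$ is valid for $k\le c_0rj$.*

**Proof.** The density of $\nu$ relative to $\gamma$ is
$$\sum_{I}\mathbb E\big[(-1)^{\sum_{i\in I}y_i}\big]\prod_{i\in I}\varphi(z_i).$$
The terms with $0<|I|\le c_0r$ vanish. If $|I|>c_0r$, a monomial of degree at most $k$ has exponent less than $j$ at some $i\in I$, so it is orthogonal to that term. □

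**Theorem 2.2.** *Let $V=\min_{x\in\mathcal C}z'x$ and $k\le c_0r$. There is a valid $\nu$ such that, as $r\to\infty$, $\nu[V\le-0.35r]\to1$ and $\gamma[V\le-0.2r]\to0$.*

**Proof.** Take $\varphi=\operatorname{sign}$ and $j=1$. Under $\nu$ the negative coordinates of $z$ form a codeword, so $V=\sum_i\min(z_i,0)$. The summands are pairwise independent with mean $-1/\sqrt{2\pi}<-0.39$, and Chebyshev's inequality gives the first limit. A union bound gives $\gamma[V\le-0.2r]\le2^{r/50}e^{-0.02r}\to0$. □

Here the objective has standard deviation at most $\sqrt r$. So an order that is a small multiple of the number of variables leaves a gap of order $\sqrt r$ standard deviations, even with one random row. The next result shows how slowly the gap can close.

**Theorem 2.3.** *For every $k\ge r$ there are a set $X$, described by $O(r\log(2k/r))$ binary variables and linear constraints, an affine map $p:X\to\mathbb R^r$, a number $v$ and a valid $\nu$ such that $V=\min_{x\in X}\sum_i|z_i-p_i(x)|$ satisfies*
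$$\nu[V\le v]\to1,\qquad \gamma\Big[V\le v+c_1\sqrt r\cdot\frac{r}{\sqrt k}\Big]\to0 .$$
*Here $c_1>0$ is absolute, and the limits as $r\to\infty$ are uniform in $k$.*

**Proof.** Put $j=\lceil k/(c_0r)\rceil$, $\beta=6\sqrt j$ and $h=\pi/\beta$. Let $f$ be the $2h$-periodic function with $f(t)=1-2|t|/h$ on $[-h,h]$. Its Fourier series is $8\pi^{-2}\sum_{l\text{ odd}}l^{-2}\cos(l\beta t)$. For standard normal $g$, this gives
$$0\le\mathbb E f(g)\le0.01,\qquad \mathbb E[f(g)\cos\beta g]\ge4/\pi^2 .$$

The projection of $\cos\beta g$ onto polynomials of degree less than $j$ has squared norm at most $e^{-\beta^2}\sum_{l<j}\beta^{2l}/l!\le2^je^{-\beta^2/2}$. Such a polynomial $q$ satisfies $\|q\|_4\le3^{j/2}\|q\|_2$ by hypercontractivity [3], and hence $\|q\|_2\le3^j\|q\|_1$ by Hölder's inequality. If $\|q\|_1\le2$, then
$$\|f-q\|_1\ge\mathbb E[(f-q)(g)\cos\beta g]\ge4/\pi^2-2\cdot3^j2^{j/2}e^{-9j}\ge0.4 .$$
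If $\|q\|_1>2$, the same bound is immediate. By the Hahn–Banach theorem, some $\varphi$ as in Lemma 2.1 has $\mathbb E[\varphi f]\ge0.4$. Let $\nu$ be the resulting valid distribution.

Let $x$ encode a codeword $y$ and integers $l_i$ with $|l_i|\le B=\lceil400/h^2\rceil$, and put $p_i(x)=h(y_i+2l_i)$. Without the bound on $l_i$, the least value of $|z_i-p_i|$ for given $y_i$ is
$$\tfrac h2\big(1-(-1)^{y_i}f(z_i)\big).$$
The bound on $l_i$ matters only if $|z_i|>hB$, and then adds at most $2|z_i|\le2z_i^2/(hB)$.

Under $\nu$, with probability tending to one, the chosen codeword has $\sum_i(-1)^{y_i}f(z_i)\ge0.37r$, and $|z|^2\le2r$. Then $V\le0.325hr=:v$. Under $\gamma$, Hoeffding's inequality shows that all codewords have $\sum_i(-1)^{y_i}f(z_i)\le0.25r$, except with probability at most $2^{r/50}e^{-0.028r}\to0$. Then $V\ge0.375hr$. Finally, $h$ is of order $\sqrt{r/k}$. □

## 3. Higher order moment knowledge

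We return to a general reference distribution $\mu$ and fix a valid $\nu$.

### 3.1. Orthogonal polynomials and formulas

The orthonormal polynomials $p_0=1,p_1,\dots$ of each factor form a basis of its $L^2$ space, and their products form a basis of $L^2(\mu)$. Let $D$ multiply each basis element by its total degree, let $T_t=e^{-tD}$, and let $\Pi_d$ be the projection onto total degree at most $d$. Through this basis, $\Pi_df$ is a polynomial defined on all of $\mathbb R^r$, so it can be evaluated under $\nu$.

A *formula of size $M$* is an expression built by unions and intersections from $M$ sets, its *leaves*, counted with repetition. Fix $U=\Pi_dT_t$ with $2d\le k$. We say that a pair $(E,G)$ of Borel sets has *leakage* $\beta$ if
$$\mathbb E_\nu\big[(U1_A)_+\,1_{G^c}\big]\le\beta\qquad\text{for every Borel }A\subseteq E .$$

**Lemma 3.1.** *Let the pairs $(E_\ell,G_\ell)$, $\ell=1,\dots,M$, have leakage $\beta$. Let $E$ and $G$ result from one formula of size $M$, with leaves $E_\ell$ and $G_\ell$ respectively. Then $\nu(G)\ge\mu(E)-2M\beta$.*

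**Proof.** Leakages add under intersection: a set $A\subseteq E_1\cap E_2$ lies in both sets, and $(G_1\cap G_2)^c=G_1^c\cup G_2^c$. They also add under union. Indeed, split $A\subseteq E_1\cup E_2$ into disjoint parts $A_i\subseteq E_i$, and use the linearity of $U$ and $(G_1\cup G_2)^c\subseteq G_i^c$. So $(E,G)$ has leakage $M\beta$.

Let $q=U1_E$. Validity gives $\mathbb E_\nu q=\mu(E)$ and $\mathbb E_\nu q^2=\|q\|^2\le\mu(E)$. By Cauchy–Schwarz,
$$\mu(E)\le\sqrt{\mu(E)\nu(G)}+M\beta\le\tfrac12\big(\mu(E)+\nu(G)\big)+M\beta .\qquad\square$$

It remains to bound the leakage of one inequality. For the rest of this subsection let $Z=\theta'z$, where $|\theta|\le1$ and $|\theta_i|\le\kappa$ for every bounded factor.

By the three-term recurrence, multiplication by $z_i$ is $J_i=J_i^-+J_i^0+J_i^+$. Here $J_i^-p_l=\alpha_lp_{l-1}$, $J_i^0p_l=\alpha^0_lp_l$, and $J_i^+$ is the adjoint of $J_i^-$. For a normal factor, $\alpha_l^2=l$ and $\alpha_l^0=0$. For a bounded factor, $|\alpha_l|,|\alpha_l^0|\le1$ and $\alpha_0=\alpha_0^0=0$.

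**Lemma 3.2.** *If $q$ has degree at most $d$, then $\|Zq\|\le3\sqrt{d+1}\,\|q\|$.*

**Proof.** Since $\alpha_l^2\le l$,
$$\Big\|\sum_i\theta_iJ_i^-q\Big\|^2\le\sum_i\|J_i^-q\|^2\le\langle q,Dq\rangle\le d\|q\|^2 .$$
Taking adjoints, $\sum_i\theta_iJ_i^+$ has norm at most $\sqrt{d+1}$ on polynomials of degree at most $d$. A basis element of degree at most $d$ involves at most $d$ factors, so the diagonal operator $\sum_i\theta_iJ_i^0$ has norm at most $\sqrt d$ there. □

**Lemma 3.3.** *If $\lambda>0$ and $f,\,e^{\lambda Z}f\in L^2(\mu)$, then*
$$\|e^{\lambda Z}T_tf\|\le\exp\big(2t\lambda^2e^{2\lambda\kappa}\big)\,\|e^{\lambda Z}f\| .$$

**Proof.** By truncation we may assume that $f$ has compact support. The operator $e^{\lambda Z}T_te^{-\lambda Z}$ is a tensor product, so it suffices to bound $e^{sz}T_te^{-sz}$ for one factor, with $s=\lambda\theta_i$.

For a normal factor, let $z,y$ be standard normal with correlation $\rho=e^{-t}$. By Mehler's formula, the bilinear form of the operator is $\mathbb E[f_1(z)f_2(y)e^{s(z-y)}]$. With $a=s/(1+\rho)$, the integrand equals
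$$\big(f_1(z)e^{-a(y-\rho z)}\big)\big(f_2(y)e^{a(z-\rho y)}\big).$$
Each bracket is a product of independent variables. Cauchy–Schwarz therefore bounds the norm by $\exp(2a^2(1-\rho^2))=\exp(2s^2\tanh(t/2))\le e^{ts^2}$.

For a bounded factor, $\|J\|\le1$, and $K=JD-DJ=J^--J^+$ is skew-symmetric with $\|K\|\le2$. In particular, $e^{\pm sJ}$ preserves the domain of $D$, and
$$e^{sJ}De^{-sJ}=D+\int_0^se^{uJ}Ke^{-uJ}\,du=D+sK+B,$$
where $\|B\|\le\int_0^{|s|}2(e^{2u}-1)\,du\le2s^2e^{2|s|}$. The quadratic form of $D+sK$ is nonnegative. Differentiating $\|e^{sJ}T_te^{-sJ}f_1\|^2$ in $t$, for $f_1$ in the domain of $D$, gives the norm bound $\exp(2ts^2e^{2|s|})$.

Multiplying these bounds and using $\sum_i\theta_i^2\le1$ proves the lemma. □

**Lemma 3.4.** *Let $L\ge1$, $\Delta>0$ and*
$$k\ge C\big(L+(L/\Delta)^2e^{8\kappa L/\Delta}\big).\tag{1}$$
*Put $d=\lfloor k/4\rfloor$ and $t=L/d$. For every $\tau$, the pair $(\{Z\le\tau-\Delta\},\{Z<\tau\})$ has leakage $5e^{-L}$.*

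**Proof.** Let $\delta=e^{-L}$, $A\subseteq\{Z\le\tau-\Delta\}$ and $q=U1_A$. Let $I$ be the indicator of $\{Z>\tau-\Delta/2\}$. For $\lambda=4L/\Delta$, condition (1) gives $2t\lambda^2e^{2\lambda\kappa}\le L$. Lemma 3.3 then yields $\|I\,T_t1_A\|\le e^{L-\lambda\Delta/2}=\delta$. Also $\|T_t1_A-q\|\le e^{-td}=\delta$. Hence
$$\|Iq\|\le2\delta .\tag{2}$$

We now transfer (2) to $\nu$. Let $R=12\sqrt{2d}$. Consider the piecewise linear function that equals $1/8$ up to $\tau-\Delta/2$ and $7/8$ from $\tau$ on. By Jackson's theorem [16], a polynomial of degree $O(1+R/\Delta)$ approximates it within $1/8$ on $[-R,R]$. Compose this polynomial with $u\mapsto\mathbb P[\mathrm{Bin}(l,u)>l/2]$, where $l=\lceil8L\rceil$.

The result $\psi$ has degree $O(L+LR/\Delta)$, which is at most $d$ by (1). On $[-R,R]$ it takes values in $[0,1]$. On that interval, by Hoeffding's inequality, it is at most $\delta$ up to $\tau-\Delta/2$ and at least $1/2$ from $\tau$ on. Outside the interval, the extremal property of Chebyshev polynomials gives $|\psi(Z)|\le|2Z/R|^d$. Therefore, on all of $\mathbb R^r$,
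$$1_{\{Z\ge\tau\}}\le4\psi(Z)^2+(2Z/R)^{2d}\le4I+4\delta^2+5(2Z/R)^{2d}.$$

Multiply by $q^2$. The middle expression becomes a polynomial of degree at most $4d\le k$, so it has the same expectation under $\nu$ and $\mu$. Applying Lemma 3.2 $d$ times gives $\|(2Z/R)^dq\|\le2^{-d}\le\delta$. With (2) and $\|q\|\le1$, we obtain
$$\mathbb E_\nu[q^21_{\{Z\ge\tau\}}]\le16\delta^2+4\delta^2+5\delta^2=25\delta^2 .$$
Cauchy–Schwarz completes the proof. □

### 3.2. A nearly sharp approximation for 0–1 programs

Consider a formula whose leaves are inequalities $\theta_\ell'z\le\tau_\ell$, $\ell=1,\dots,M$, any of which may be strict. Choose scales $s_\ell\ge|\theta_\ell|$ and $\kappa\ge0$ such that $|\theta_{\ell i}|\le\kappa s_\ell$ for every bounded factor $i$. If $\mu=\gamma$, take $\kappa=0$. Let $\mathcal E(u)$ be the event defined by the formula when every $\tau_\ell$ is replaced by $\tau_\ell+us_\ell$.

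**Theorem 3.5.** *Let $\eta\in(0,1)$, $\Delta>0$ and $L=\log(10M/\eta)$. If $k$ satisfies (1), then every valid $\nu$ satisfies*
$$\mu(\mathcal E(-\Delta))-\eta\ \le\ \nu(\mathcal E(0))\ \le\ \mu(\mathcal E(\Delta))+\eta .$$
*In particular, if $\mu=\gamma$ and $k\ge CL$, this holds with $\Delta=CL/\sqrt k$.*

**Proof.** Let $G_\ell$ be the $\ell$th leaf and $E_\ell$ its tightened version. If $s_\ell=0$, the leaf is deterministic and has leakage zero. Otherwise, Lemma 3.4 with $Z=\theta_\ell'z/s_\ell$ gives leakage $5e^{-L}=\eta/(2M)$. The operator $U$ is the same for all leaves, so Lemma 3.1 gives the first inequality. The complement of $\mathcal E(u)$ is a formula of size $M$ in the reversed inequalities, shifted by $-u$. The first inequality for that formula is the second inequality above. □

For normal data, let $\sigma_0(x)$ and $\sigma_j(x)$ be the standard deviations of $c'x$ and $a_j'x-b_j$. Define the shifted program
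$$V_u=\min\{c'x-u\sigma_0(x): x\in X,\ a_j'x\le b_j+u\sigma_j(x),\ j=1,\dots,m\}.$$
For penalties $\pi_j\ge0$, also define
$$V^\pi=\min_{x\in X}\Big\{c'x+\sum_j\pi_j(a_j'x-b_j)_+\Big\}.$$

**Corollary 3.6.** *Let $\mu=\gamma$, $k\ge CL$ and $\Delta=CL/\sqrt k$, with $L$ as specified below. The following hold for every valid $\nu$ and every $v\in\mathbb R$.*

*(a) With $L=\log(10(m+1)|X|/\eta)$,*
$$\gamma[V_{-\Delta}\le v]-\eta\le\nu[V\le v]\le\gamma[V_\Delta\le v]+\eta .$$

*(b) Let $\sigma$ be the largest standard deviation of $c'x+\sum_{j\in S}\pi_j(a_j'x-b_j)$ over $x\in X$ and $S\subseteq\{1,\dots,m\}$. With $L=\log(10\cdot2^m|X|/\eta)$,*
$$\gamma[V^\pi\le v-\Delta\sigma]-\eta\le\nu[V^\pi\le v]\le\gamma[V^\pi\le v+\Delta\sigma]+\eta .$$

**Proof.** Each event is a union over $x\in X$ of an intersection of inequalities. There are $m+1$ of these in (a), and one for each $S$ in (b). □

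The program in Theorem 2.3 has the form (b), with $m=2r$, $\sigma=\sqrt r$ and, for fixed $\eta$, $L=O(r\log(2k/r))$. It needs $\Delta\ge c_1r/\sqrt k$. So the rate is optimal up to the factor $O(\log(2k/r))$. The same holds for (a), because $\sum_i|z_i-p_i|\le v$ is a system of $2^r$ inequalities, each with standard deviation $\sqrt r$.

**Corollary 3.7.** *Suppose that under $\mu$ the entries of $c$ and of the $a_j$ are independent, with arbitrary laws on $[0,1]$, and that the $b_j$ are deterministic. Let $m\le2^n$, $\varepsilon\in(0,1)$ and $k\ge e^{C/\varepsilon}n$. Then, for every valid $\nu$ and up to an error $2^{-n}$, $\nu[V\le v]$ lies between the $\mu$-probabilities obtained by shifting $v$ and all $b_j$ by $-\varepsilon n$ and by $\varepsilon n$.*

**Proof.** Take the centered entries as factors, and use $s_\ell=\sqrt n$, $\kappa=1/\sqrt n$ and $\Delta=\varepsilon\sqrt n$. Here $L=O(n)$. □

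**Remark 3.8.** Theorem 3.5 places no limit on nesting. It therefore applies, with $M\le(m+1)2^n$, when a planner and an adversary who both see the data choose the $n$ binary variables in turns. It also applies to robust chance constraints with recourse. Suppose that a first-stage decision must, with probability $1-p$, admit a recourse in $X$ that satisfies all rows. For normal moments, take $k$ and $\Delta$ as in Corollary 3.6(a). It suffices to meet the requirement under $\gamma$ with probability $1-p+\eta$ and with rows tightened by $\Delta$ standard deviations. It then holds for all valid distributions.

**Remark 3.9.** For bounded factors, an exponential term in (1) is unavoidable. Take $k+1$ fair signs and condition on their product being one. This distribution is valid. The conditioning event has $\mu$-probability $1/2$. It has a formula with $O(k^2)$ leaves $\pm z_i\le0$, and shifts of $1/2$ do not change it.

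## 4. Programs with continuous variables

Discretizing continuous variables would make $L$ at least proportional to their number. We avoid this by treating an entire linear program as one leaf. In this section $\mu=\gamma$, so that
$$T_tf(z)=\mathbb E f\big(e^{-t}z+\sqrt{1-e^{-2t}}\,g\big),$$
where $g$ is a standard normal vector.

### 4.1. Approximation by nonnegative polynomials

**Lemma 4.1.** *For $F\in L^4(\gamma)$, $t\in(0,1]$ and $d\ge1$, some polynomial $Q$ of degree at most $d$ satisfies $\|T_tF-Q\|_4\le10t^{-2}e^{-dt^2/10}\|F\|_4$.*

**Proof.** For complex $|\xi|\le1$, the operator $\xi^D$ is a contraction on $L^2$. For $\xi\in[0,1]$ it is also a contraction on $L^\infty$. Fix real $a$ and $b$ with $|b|\le\pi/4$, and take $\xi=\tanh^2(a+ib\alpha)$ on the strip $0\le\operatorname{Re}\alpha\le1$. Then $|\xi|\le1$ throughout, and $\xi\in[0,1)$ when $\operatorname{Re}\alpha=0$. By Stein's interpolation theorem [17], the operator at $\alpha=1/2$ is a contraction on $L^4$.

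This covers $\xi(\zeta)=\tanh^2(\frac12\operatorname{artanh}\zeta)$ for all $|\zeta|<1$. Expand $\xi(\zeta)^DF=\sum_l\zeta^lF_l$. Cauchy's formula gives $\|F_l\|_4\le\|F\|_4$. Since $\xi(0)=0$, each $F_l$ is a real polynomial of degree at most $l$. Finally, $\xi(\zeta)=e^{-t}$ at $\zeta=1/\cosh(t/2)\le1-t^2/10$. Truncate the series at $l=d$. □

**Lemma 4.2.** *Let $s\in(0,1]$, $\delta\in(0,1/2]$ and $0\le f\in L^2(\gamma)$. There is a polynomial $G$, nonnegative on $\mathbb R^r$ and of degree at most $Cs^{-2}\log^3(1/(s\delta))$, with $\|T_sf-G\|\le\delta\|f\|$.*

**Proof.** Put $l=\lceil2\log_2(2/\delta)\rceil$ and $t=s/l$. Define $f_0=f$ and
$$f_{i+1}=T_tf_i-\big(T_t\sqrt{f_i}\big)^2\ge0 .$$
If $Y\ge0$ and $\tilde Y$ is an independent copy, then $(\operatorname{Var}Y)^2\le\frac14\mathbb E(Y-\tilde Y)^4\le\frac12\mathbb EY^4$. Hence $f_{i+1}^2\le\frac12T_t(f_i^2)$, and so $\|f_i\|\le2^{-i/2}\|f\|$. Moreover,
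$$T_sf=\sum_{i<l}T_{(l-1-i)t}\Big[\big(T_t\sqrt{f_i}\big)^2\Big]+f_l .$$

By Lemma 4.1, choose $Q_i$ within $(\delta/22)\|\sqrt{f_i}\|_4$ of $T_t\sqrt{f_i}$ in $L^4$. Hölder's inequality gives $\|Q_i^2-(T_t\sqrt{f_i})^2\|\le(3\delta/22)\|f_i\|$. The polynomial $G=\sum_{i<l}T_{(l-1-i)t}[Q_i^2]$ is nonnegative and has the stated degree. The substitutions contribute an error of at most $\delta\|f\|/2$, and so does $f_l$. □

### 4.2. An approximation for mixed 0–1 programs

Let $P$ and $W$ be nonempty polytopes, each described by at most $N$ linear inequalities. Let $\Phi_x(z,u,w)$ be affine in each of its three arguments separately, and define
$$V(z)=\min_{x\in X}V_x(z),\qquad V_x(z)=\min_{u\in P}\max_{w\in W}\Phi_x(z,u,w).$$
The main example is the Lagrangian $c'(x,u)+\sum_jw_j(a_j'(x,u)-b_j)$ of a program with binary variables $x$ and continuous variables $u$. For $W=\prod_j[0,\pi_j]$, $V$ is the optimal penalized cost. For $c=0$ and $W$ the unit simplex, $V\le0$ exactly when the system is feasible. A bound on the cost can then be included as one more row.

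Write $\Phi_x(z,u,w)=\Phi_x(0,u,w)+\theta_x(u,w)'z$, and put
$$\sigma=\max_{x,u,w}|\theta_x(u,w)|,\qquad \omega=\max_x\ \mathbb E\max_{u,w}|\theta_x(u,w)'g| .$$

**Theorem 4.3.** *Let $\mu=\gamma$, $\varepsilon,\eta\in(0,1)$, $L=\log(4N|X|/(\varepsilon\eta))$ and $\Delta=\varepsilon(\omega+\sigma\sqrt L)$. If $k\ge C\varepsilon^{-4}L^3$, then for every valid $\nu$ and every $v$,*
$$\gamma[V\le v-\Delta]-\eta\le\nu[V\le v]\le\gamma[V\le v+\Delta]+\eta .$$

**Proof.** We may assume $\sigma>0$. Put $\delta=e^{-4L}$, $s=\varepsilon^2/576$, $\rho=e^{-s}$, $d=\lfloor k/2\rfloor-1$ and $U=\Pi_dT_{2s}$. For large $C$, $d$ exceeds the degree in Lemma 4.2, and $\sqrt{d+1}\,e^{-sd}\le\delta$. We claim that, for all $x$ and $\tau$,
$$(\{V_x\le\tau\},\{V_x<\tau+\Delta\})\ \text{ has leakage }\ 80N^3\delta/\varepsilon .\tag{3}$$
Since $160|X|N^3\delta/\varepsilon\le\eta$, Lemma 3.1 applied to the union over $x$ then gives the first inequality. By the minimax theorem, $-V_x$ has the same form with $P$ and $W$ exchanged. Claim (3) for $-V_x$, applied to the intersection over $x$, gives the second inequality.

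Fix $x$ and drop it from $\Phi$ and $\theta$. Let $|\xi|_*=\max_{u,w}|\theta(u,w)'\xi|$. Both polytopes have dimension less than $N$, so the vectors $\theta(u,w)$ span at most $N^2$ dimensions. After a rotation, which preserves $U$ and validity, they involve at most $N^2$ coordinates. In particular, $\mathbb E_\nu|z|_*^2\le\sigma^2N^2$.

*Step 1: smoothing a solution.* Let $A\subseteq\{V_x\le\tau\}$. For $y\in A$, choose $u(y)\in P$ measurably with $\max_w\Phi(y,u(y),w)\le\tau$. For $y\in\mathbb R^r$ put
$$\hat y=\rho y+\sqrt{1-\rho^2}\,g,\qquad \zeta=y/\rho-\sqrt{1-\rho^2}\,g .$$
Taking expectations over $g$, define
$$\begin{aligned}
\alpha(y)&=\mathbb E[1_A(\hat y)], & \bar u(y)&=\mathbb E[1_A(\hat y)u(\hat y)],\\
\Theta(y,w)&=\mathbb E[1_A(\hat y)\theta(u(\hat y),w)], & H(y,w)&=\mathbb E[1_A(\hat y)\Phi(\zeta,u(\hat y),w)],
\end{aligned}$$
and $S(y)=\mathbb E(|\zeta-\hat y|_*-\Delta/2)_+$. For $\hat y\in A$ and $w\in W$ we have $\Phi(\zeta,u(\hat y),w)\le\tau+|\zeta-\hat y|_*$. Therefore
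$$(\tau+\Delta/2)\alpha(y)+S(y)-H(y,w)\ge0\qquad\text{for all }w\in W.\tag{4}$$

When $y$ is standard normal, $\zeta-\hat y$ is a standard normal vector times a scalar of at most $3\sqrt s=\varepsilon/8$. Gaussian concentration [3] gives $\mathbb P[|g|_*>\omega+\sigma a]\le e^{-a^2/2}$ for $a\ge0$. Since $\Delta/2\ge(\varepsilon/8)(\omega+4\sigma\sqrt L)$, integrating the tail gives $\|S\|\le\sigma\delta$.

*Step 2: preserving the inequalities.* By Farkas' lemma, the left side of (4), as an affine function of $w$, is a nonnegative combination of $1$ and the slacks of the inequalities defining $W$. A finitely generated cone is a finite union of simplicial cones. So the multipliers can be chosen piecewise linear in the coefficients of that affine function, and as functions of $y$ they lie in $L^2(\gamma)$.

Let $\mathcal F$ consist of these multipliers and of the functions $\mathbb E[1_A(\hat y)\ell(u(\hat y))]$, where $\ell\ge0$ runs over the inequalities defining $P$. Discard those of norm zero. This leaves at most $3N$ nonnegative functions. Put
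$$h=\sum_{f\in\mathcal F}\frac f{\|f\|},\qquad \chi=\sum_{f\in\mathcal F}\frac{(\Pi_dT_sf)_-}{\|f\|}.$$
Then $\|h\|\le3N$. With $G$ from Lemma 4.2, we have $(\Pi_dT_sf)_-\le|\Pi_d(T_sf-G)|$ everywhere. Validity therefore gives $\mathbb E_\nu\chi^2\le(3N\delta)^2$.

For each $z$, define a linear functional on $L^2(\gamma)$ by
$$\Lambda_zf=(\Pi_dT_sf)(z)+\chi(z)\langle h,f\rangle .$$
It is nonnegative on $\mathcal F$, because $\langle h,f\rangle\ge\|f\|$ there. Also $\Lambda_z\alpha\ge U1_A(z)$. Whenever $\Lambda_z\alpha>0$, the point $\tilde u=\Lambda_z\bar u/\Lambda_z\alpha$ thus lies in $P$, and
$$\Lambda_zH(\cdot,w)\le(\tau+\Delta/2)\Lambda_z\alpha+\Lambda_zS\qquad\text{for all }w\in W.\tag{5}$$

*Step 3: evaluating $\tilde u$ at the data $z$.* Fix $z$ and let $y=\rho z+\sqrt{1-\rho^2}\,g_0$, with $g_0$ standard normal and independent of $g$. Then $\zeta-z$ is a centered normal vector uncorrelated with $\hat y$, and hence independent of it. So $T_s$ maps the function $y\mapsto\mathbb E[1_A(\hat y)\theta(u(\hat y),w)'\zeta]$ to $z\mapsto z'T_s\Theta(z,w)$. The terms involving $\Phi(0,u,w)$ cancel in the following difference, and we get
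$$(\Lambda_z\alpha)\Phi(z,\tilde u,w)-\Lambda_zH(\cdot,w)=R(z,w)+\chi(z)\,\mathbb E\big[h(y)1_A(\hat y)\theta(u(\hat y),w)'(z-\zeta)\big].\tag{6}$$
In the last expectation $y$ and $g$ are independent standard normal vectors, and
$$R(\cdot,w)=z'\Pi_dT_s\Theta(\cdot,w)-\Pi_d\big(z'T_s\Theta(\cdot,w)\big).$$

Multiplication by one coordinate changes the degree by one. So only the components of degrees $d$ and $d+1$ of $T_s\Theta$ contribute to $R$. Each of the at most $N^2$ coordinates contributes norm at most $2\sqrt{d+1}\,e^{-sd}\sigma$. Hence $\|R(\cdot,w)\|\le2N^2\sigma\delta$. The same bound holds in $L^2(\nu)$, since $2(d+1)\le k$.

Every $w\in W$ is an affine combination, with coefficients in $[-1,1]$, of the at most $N$ vertices of a largest simplex in $W$. As $R$ is affine in $w$, it follows that
$$\mathbb E_\nu\max_{w\in W}|R(z,w)|\le2N^3\sigma\delta .$$

The coordinates of $\zeta$ have variance at most 4. So the last term of (6) is at most $3N\chi(z)(|z|_*+2\sigma N)$, whose $\nu$-expectation is at most $27N^3\sigma\delta$. Finally, $\mathbb E_\nu|\Lambda_zS|\le(1+9N^2\delta)\|S\|\le2\sigma\delta$.

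Combining (5) and (6), there is a function $B\ge0$ with $\mathbb E_\nu B\le40N^3\sigma\delta$ such that
$$(\Lambda_z\alpha)\big(V_x(z)-\tau-\Delta/2\big)\le B(z)\qquad\text{whenever }\Lambda_z\alpha>0 .$$
On $\{V_x\ge\tau+\Delta\}$ this gives $(U1_A)_+\le2B/\Delta$. Since $\Delta\ge\varepsilon\sigma$, claim (3) follows. □

For a pure linear program, $|X|=1$. Since $\sigma\le\sqrt{\pi/2}\,\omega$, an order polylogarithmic in $N$ then reduces the shift to any fixed fraction of $\omega$, for fixed $\eta$.

To compare the two theorems, take $n$ variables and $n$ rows with unit penalties. Let $b$ and $c$ be deterministic, and let the matrix have the moments of independent normal entries of unit variance. Then $\sigma\le n$ and $\omega=O(n^{3/2})$. For fixed $\varepsilon$ and $\eta$, the law of the optimal value is determined up to a shift of $\varepsilon n^{3/2}$ and an error $\eta$ by moments of order $O(n)$ when the variables are binary. For the linear relaxation, order $O(\log^3n)$ suffices.

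## References

[1] D. Bertsimas, K. Natarajan, C.-P. Teo, Probabilistic combinatorial optimization: moments, semidefinite programming, and asymptotic bounds, SIAM J. Optim. 15 (2004) 185–209.

[2] D. Bertsimas, I. Popescu, Optimal inequalities in probability theory: a convex optimization approach, SIAM J. Optim. 15 (2005) 780–804.

[3] V.I. Bogachev, Gaussian Measures, AMS, 1998.

[4] M. Braverman, Polylogarithmic independence fools $AC^0$ circuits, J. ACM 57 (2010), Article 28.

[5] E.B. Davies, Heat Kernels and Spectral Theory, Cambridge University Press, 1989.

[6] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, E. Viola, Bounded independence fools halfspaces, SIAM J. Comput. 39 (2010) 3441–3462.

[7] R.G. Gallager, Low-Density Parity-Check Codes, MIT Press, 1963.

[8] P. Gopalan, R. O'Donnell, Y. Wu, D. Zuckerman, Fooling functions of halfspaces under product distributions, in: Proc. IEEE Conference on Computational Complexity, 2010.

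[9] M. Karchmer, A. Wigderson, Monotone circuits for connectivity require super-logarithmic depth, SIAM J. Discrete Math. 3 (1990) 255–265.

[10] A.R. Klivans, K. Stavropoulos, A. Vasilyan, Sandwiching polynomials for geometric concepts with low intrinsic dimension, arXiv:2602.24178.

[11] P.K. Kothari, A.D. Lin, Exponential lower bounds on semidefinite programming relaxations for CSPs, arXiv:2612.02300.

[12] E. Koutsoupias, Improvements on Khrapchenko's theorem, Theoret. Comput. Sci. 116 (1993) 399–403.

[13] D. Kuhn, S. Shafiee, W. Wiesemann, Distributionally robust optimization, arXiv:2411.02549.

[14] J.R. Lee, P. Raghavendra, D. Steurer, Lower bounds on the size of semidefinite programming relaxations, in: Proc. ACM Symposium on Theory of Computing, 2015.

[15] M. Mendel, A. Naor, Nonlinear spectral calculus and super-expanders, Publ. Math. IHÉS 119 (2014) 1–95.

[16] T.J. Rivlin, An Introduction to the Approximation of Functions, Dover, 1981.

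[17] E.M. Stein, Interpolation of linear operators, Trans. Amer. Math. Soc. 83 (1956) 482–492.

[18] M.R. Wagner, Stochastic 0–1 linear programming under limited distributional information, Oper. Res. Lett. 36 (2008) 150–156.

[19] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, preprint, arXiv:2612.35578.

[20] Near-optimal independence for fooling Gaussian PTFs, preprint, arXiv:2612.47788.
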